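# On the Existence of Maximal Monotone Extensions of Type (D)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone operator on a Banach space $X$ can have a maximal monotone extension of type (D) only if the conjugate of its Fitzpatrick function majorizes the duality product on $X^{**}\times X^*$. We prove that this condition is sufficient when $X^*$ is separable, and that it fails to be sufficient in every space which is not Asplund. Among separable spaces, its sufficiency therefore characterizes those with separable dual. As an application, when $X^*$ is separable, the closures of the sums $\mathcal G(S)+\mathcal G(-T)$, with $S$ and $T$ maximal monotone of type (D), are exactly the nonempty closed convex sets on whose barrier cone the duality product vanishes. This description, too, fails in every separable space with nonseparable dual.

*Keywords:* Monotone operator, type (D), maximal extension, convex representation, bidual, Asplund space

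*2020 Mathematics Subject Classification:* 47H05, 46B22, 47N10

## 1. Introduction

Maximal monotone operators of type (D) were introduced by Gossez [6] in order to recover, in nonreflexive spaces, the main results of the reflexive theory. Marques Alves and Svaiter [11] showed that they coincide with the maximal monotone operators of type (NI) of Simons [15]. They are singled out by an approximate form of Rockafellar's surjectivity theorem (see [12, 16]): a maximal monotone operator $S:X\rightrightarrows X^*$ is of type (D) if and only if
$$\operatorname{cl}\big(\mathcal G(S)+\mathcal G(-J)\big)=X\times X^*,$$
where $\mathcal G$ denotes the graph and $J$ the duality mapping. Rocco and Martínez-Legaz [14] replaced $J$ by a second operator $T$ of type (D). They obtained surjectivity and density results for $\mathcal G(S)+\mathcal G(-T)$ under conditions on the domains of convex representations of $S$ and $T$.

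All these results start from operators of type (D) that are already given. Zorn's lemma extends any monotone operator to a maximal monotone one, but the extension need not be of type (D). Maximal monotone operators outside this class exist on $\ell_1$ [7], and also on spaces with separable dual, such as $c_0$ and the James space [2, 1]. This paper asks *which monotone operators have a maximal monotone extension of type (D)*, and thus come within the reach of the surjectivity theorems.

Convex analysis suggests an answer. Let $\pi$ be the duality product and $\varphi_A$ the Fitzpatrick function [5] of a monotone operator $A$. If $A$ has an extension of type (D), then $\varphi_A^*\ge\pi$ on $X^{**}\times X^*$. In a reflexive space this inequality is automatic. More generally, in such a space every proper lower semicontinuous convex function $f$ with $f^*\ge\pi$ lies below a convex representation of a maximal monotone operator, by a theorem of Martínez-Legaz and Svaiter [13]. In an arbitrary Banach space, Marques Alves and Svaiter [8] proved that the two inequalities $f\ge\pi$ and $f^*\ge\pi$ make $f$ itself a convex representation. This extends a result of Burachik and Svaiter [3]; see also [10, 19]. To our knowledge, it has not been determined whether $f^*\ge\pi$ alone produces an operator of type (D) in a nonreflexive space. The difficulty is that $f$ no longer determines the operator, and the inequality $f^*\ge\pi$ can be lost at the limit stages of a transfinite construction.

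We show that the answer depends on the space. If $X^*$ is separable, every proper lower semicontinuous convex $f$ with $f^*\ge\pi$ lies below a convex representation of an operator of type (D). In particular, $\varphi_A^*\ge\pi$ characterizes the operators having an extension of type (D). If $X$ is not an Asplund space, there is a monotone operator satisfying this inequality with no such extension. The question is thus settled for all separable spaces. We do not decide whether the criterion holds in every nonseparable Asplund space.

Section 2 contains notation, the results quoted from the literature and three lemmas. Section 3 proves, in an arbitrary Banach space, a density theorem for the sets $\{f\le\pi\}$, which need not be monotone. Section 4 deduces the existence theorem, and Section 5 constructs the counterexample. The last section applies both to the objects of [14]. When $X^*$ is separable, it determines the closures of the domains of convex representations and of the sums of the graphs of operators of type (D).

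## 2. Notation and preliminary results

Throughout, $X$ is a real Banach space and $Z=X\times X^*$. For $u=(x^{**},x^*)$ and $v=(y^{**},y^*)$ in $X^{**}\times X^*$ we put
$$\pi(u)=\langle x^{**},x^*\rangle,\qquad [u,v]=\langle x^{**},y^*\rangle+\langle y^{**},x^*\rangle,\qquad \|u\|^2=\|x^{**}\|^2+\|x^*\|^2 .$$
The bracket identifies $X^{**}\times X^*$ with $Z^*$, so that $Z\subseteq Z^*$. Conjugates and subdifferentials of functions on $Z$ refer to this identification. Thus our $f^*$ is the function written $f^{*\top}$ in [14]. We have
$$\pi(u+v)=\pi(u)+[u,v]+\pi(v),\qquad |[u,v]|\le\|u\|\,\|v\|,\qquad |\pi(u)|\le\tfrac12\|u\|^2 .$$
The reflections $\varrho_1(x^{**},x^*)=(-x^{**},x^*)$ and $\varrho_2=-\varrho_1$ change the sign of $\pi$ and satisfy $[\varrho_2u,v]=[u,\varrho_1v]$.

The symbol $\operatorname{cl}$ stands for norm closure. For a nonempty convex set $C$, we write $\delta_C$ for its indicator function and $B_C=\operatorname{dom}\delta_C^*$ for its barrier cone. In particular, $B_C\subseteq Z^*$ when $C\subseteq Z$. Recall that $X$ is an Asplund space when each of its separable subspaces has separable dual.

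Operators are assumed to have nonempty graph. An operator $A:X\rightrightarrows X^*$ is monotone if $\pi(a-b)\ge0$ for all $a,b\in\mathcal G(A)$. A point $u\in Z^*$ is monotonically related to $\mathcal G(A)$ if $\pi(u-a)\ge0$ for all $a\in\mathcal G(A)$. Note that $\mathcal G(-A)=\varrho_2\mathcal G(A)$. The Fitzpatrick function of a monotone operator $A$ is the proper function
$$\varphi_A(z)=\sup_{a\in\mathcal G(A)}\{[z,a]-\pi(a)\},\qquad z\in Z .$$
For any function $f$ on $Z$ we set
$$P(f)=\{z\in Z: f(z)\le\pi(z)\}.$$
Thus $P(\varphi_A)$ consists of the points of $Z$ monotonically related to $\mathcal G(A)$.

If $S$ is maximal monotone, $\mathcal H_S$ denotes the family of its convex representations. These are the lower semicontinuous convex functions $h\ge\pi$ on $Z$ that equal $\pi$ on $\mathcal G(S)$. Each of them satisfies $P(h)=\mathcal G(S)$. The smallest is $\varphi_S$ and the largest is $\sigma_S=\operatorname{cl}\operatorname{conv}(\pi+\delta_{\mathcal G(S)})$, whose conjugate is
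$$\sigma_S^*(u)=\sup_{s\in\mathcal G(S)}\{[s,u]-\pi(s)\}=\pi(u)-\inf_{s\in\mathcal G(S)}\pi(u-s).$$

A maximal monotone operator $S$ is of type (D) if every point of $Z^*$ monotonically related to $\mathcal G(S)$ is the limit of a bounded net in $\mathcal G(S)$, in the $\sigma(X^{**},X^*)\times$ norm topology. Subdifferentials of proper lower semicontinuous convex functions are of type (D) [6].

Besides Ekeland's variational principle [4] and standard convex analysis, we use the following three results.

**Theorem 2.1** ([15, 9, 11]). *For a maximal monotone operator $S:X\rightrightarrows X^*$, the following statements are equivalent:*

(a) *$S$ is of type (D);*

(b) *$\inf_{s\in\mathcal G(S)}\pi(u-s)\le0$ for all $u\in Z^*$;*

(c) *$h^*\ge\pi$ on $Z^*$ for all $h\in\mathcal H_S$.*

**Theorem 2.2** (a case of [14, Theorem 4.6(b)]). *Let $S,T:X\rightrightarrows X^*$ be maximal monotone of type (D). If some $k\in\mathcal H_T$ is finite-valued, then the range of $S+T$ is dense in $X^*$.*

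Let $\Delta=\{0,1\}^{\mathbb N}$ be the Cantor set. For a finite word $t$ in $0$ and $1$, let $\Delta_t$ be the set of sequences beginning with $t$, and let $\chi_t$ be its characteristic function.

**Theorem 2.3** (Stegall [17, Theorem 1]). *Let $X$ be separable, $X^*$ nonseparable and $\varepsilon>0$. There exist a bounded linear operator $U_0:X\to C(\Delta)$ and vectors $x_t\in X$, indexed by the finite words, such that $\|x_t\|<1+\varepsilon$ and $\sum_t\|U_0x_t-\chi_t\|<\varepsilon$.*

**Definition 2.4.** A proper lower semicontinuous convex function $f:Z\to\mathbb R\cup\{+\infty\}$ is *admissible* if $f^*\ge\pi$ on $Z^*$.

We do not require $f\ge\pi$. For $w\in Z$, define as in [14, Remark 2.14]
$$(\mathcal T_wf)(z)=f(z+w)-[z,w]-\pi(w).$$
Then $(\mathcal T_wf-\pi)(z)=(f-\pi)(z+w)$ and $((\mathcal T_wf)^*-\pi)(u)=(f^*-\pi)(u+w)$. Hence $\mathcal T_w$ preserves admissibility and translates $\operatorname{dom}f$ and $P(f)$ by $-w$.

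Recession arguments like the one in item (b) below appear in [18].

**Lemma 2.5.** *Let $f$ be admissible.*

(a) *If $u\in\partial f(z)$, then $\pi(u-z)\le\pi(z)-f(z)$.*

(b) *$\pi\le0$ on $B_{\operatorname{dom}f}$.*

*Proof.* (a) This is a rearrangement of $\pi(u)\le f^*(u)=[z,u]-f(z)$.

(b) Let $u\in B_{\operatorname{dom}f}$ and $v\in\operatorname{dom}f^*$. For $t>0$,
$$\pi(v)+t[u,v]+t^2\pi(u)\le f^*(v+tu)\le f^*(v)+t\,\delta^*_{\operatorname{dom}f}(u).$$
Divide by $t^2$ and let $t\to+\infty$. $\square$

The next lemma lowers $f^*$ at one point, in the spirit of [13]. For $a\in\operatorname{dom}f$ we define
$$f^a=\max\{f,\ [\,\cdot\,,a]-M\},\qquad\text{where } M=\max\{f(a),\pi(a)\}.$$
Note that $\operatorname{dom}f^a=\operatorname{dom}f$, $f^a(a)=M$ and $P(f^a)\subseteq P(f)$.

**Lemma 2.6.** *If $f$ is admissible and $a\in\operatorname{dom}f$, then $f^a$ is admissible.*

*Proof.* Since $\mathcal T_a(f^a)=(\mathcal T_af)^0$, we may assume $a=0$. Then $M=\max\{f(0),0\}$ and $f^0=\max\{f,-M\}$. Let $c=(f^0)^*(u)$ be finite. The convex functions $f-[\,\cdot\,,u]+c$ and $-M-[\,\cdot\,,u]+c$ have nonnegative maximum on $\operatorname{dom}f$. By separation in $\mathbb R^2$, there is $\lambda\in[0,1]$ such that
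$$[z,u]-c\le\lambda f(z)-(1-\lambda)M,\qquad z\in\operatorname{dom}f .$$
If $\lambda=0$, then $u\in B_{\operatorname{dom}f}$, and taking $z=0$ gives $c\ge M\ge0$. So $c\ge\pi(u)$ by Lemma 2.5(b).

If $\lambda>0$, put $F=f^*(u/\lambda)$. Then $F\ge-f(0)\ge-M$, and
$$c\ge\lambda F+(1-\lambda)M=\lambda^2F+\lambda(1-\lambda)(F+M)+(1-\lambda)^2M\ge\lambda^2\pi(u/\lambda)=\pi(u).\qquad\square$$

The last lemma is a variant of [12, Lemma 3.3] and of Simons' results on quasidensity [16]. We include its short proof.

**Lemma 2.7.** *Let $f$ be a proper lower semicontinuous convex function on $Z$, and let $Q\subseteq P(f)$ be such that $Q+\mathcal G(-J)$ is dense in $Z$.*

(a) *$\inf_{z\in Q}\pi(u-z)\le0$ for all $u\in Z^*$.*

(b) *If $Q$ is closed and monotone, it is the graph of a maximal monotone operator of type (D).*

*Proof.* Put $r=\pi+\frac12\|\cdot\|^2\ge0$, so that $\mathcal G(-J)=\{m\in Z:r(m)=0\}$. Given $w\in Z$, choose $z_n\in Q$ and $m_n\in\mathcal G(-J)$ with $w_n=z_n+m_n\to w$. Then
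$$f(w_n-m_n)\le\pi(w_n)-[w_n,m_n]-\tfrac12\|m_n\|^2 .$$
Since $f$ has a continuous affine minorant, $(m_n)$ is bounded. As $r$ is uniformly continuous on bounded sets, it follows that
$$\inf_{z\in Q}r(w-z)=0\qquad\text{for all }w\in Z. \tag{1}$$

(a) Let $u=(x^{**},x^*)$ and $\varepsilon>0$. Choose $y^*\in X^*$ such that $v=(x^{**},y^*)$ satisfies $r(v)<\varepsilon$. Then $w=u-v$ belongs to $Z$, and $\pi(u-z)\le r(v)+r(w-z)$ for all $z\in Z$. The claim follows from (1).

(b) If $w\in Z$ is monotonically related to $Q$, then $\frac12\|w-z\|^2\le r(w-z)$ for $z\in Q$. So $w\in Q$ by (1). This proves maximality, and type (D) follows from (a) and Theorem 2.1. $\square$

## 3. The density theorem

In this section $X$ is an arbitrary Banach space. We begin with an error bound. For functions that also satisfy $f\ge\pi$, it follows from the Brønsted–Rockafellar theorem of [8].

**Lemma 3.1.** *If $f$ is admissible, then $P(f)$ is nonempty and closed, and*
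$$d(z_0,P(f))^2\le2\,(f-\pi)^+(z_0),\qquad z_0\in Z .$$

*Proof.* The set $P(f)$ is closed because $f-\pi$ is lower semicontinuous. Let $\psi=\sqrt{(f-\pi)^+}$, $z_0\in\operatorname{dom}f$ and $0<\kappa<1/\sqrt2$. Ekeland's principle gives $z\in Z$ such that
$$\psi(z)+\kappa\|z-z_0\|\le\psi(z_0),\qquad \psi(y)\ge\psi(z)-\kappa\|y-z\|\quad\text{for all }y\in Z.$$
It suffices to show that $\psi(z)=0$, for then we may let $\kappa\to1/\sqrt2$.

Suppose $\psi(z)>0$. For $y$ near $z$ we can square the second inequality, obtaining
$$f(y)\ge f(z)+[y-z,z]-2\kappa\psi(z)\|y-z\|-\tfrac12\|y-z\|^2 .$$
By the subdifferential sum rule, $z+v\in\partial f(z)$ for some $v\in Z^*$ with $\|v\|\le2\kappa\psi(z)$. Lemma 2.5(a) now gives
$$\psi(z)^2\le-\pi(v)\le\tfrac12\|v\|^2\le2\kappa^2\psi(z)^2,$$
which is impossible. $\square$

**Theorem 3.2.** *If $f$ and $g$ are admissible, then*
$$\operatorname{cl}\big(P(f)+\varrho_2P(g)\big)=\operatorname{cl}\big(\operatorname{dom}f+\varrho_2\operatorname{dom}g\big).$$

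*Proof.* The inclusion $\subseteq$ is clear. For the other one, after translating $f$ and $g$, it suffices to show that $0\in\operatorname{dom}f\cap\operatorname{dom}g$ implies $0\in\operatorname{cl}(P(f)+\varrho_2P(g))$. By Lemma 2.6 we may replace $f$ and $g$ by $f^0$ and $g^0$. So we assume that $f(z)+g(y)\ge-M$ for all $z,y\in Z$ and some $M\ge0$.

Write $\bar y=\varrho_2y$, fix $\lambda>0$, and define on $Z\times Z$
$$K(z,y)=\frac\lambda4\|z+\bar y\|^2+\frac1{4\lambda}\|z-\bar y\|^2,\qquad \Phi(z,y)=\max\{f,\pi\}(z)+\max\{g,\pi\}(y)+K(z,y).$$
Since $2\pi(z)+2\pi(y)=[z+\bar y,z-\bar y]$, the function $\rho(z,y)=K(z,y)+\pi(z)+\pi(y)$ is nonnegative. Moreover,
$$\Phi(z,y)=(f-\pi)^+(z)+(g-\pi)^+(y)+\rho(z,y),\qquad \Phi\ge K-M. \tag{2}$$
We claim that $\inf\Phi=0$.

Given $\varepsilon\in(0,1)$, Ekeland's principle provides a point $(z,y)$ with $\Phi(z,y)\le\Phi(0,0)$ that minimizes
$$(z',y')\mapsto\Phi(z',y')+\varepsilon\|z'-z\|+\varepsilon\|y'-y\|.$$
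By (2), $(z,y)$ stays in a bounded set independent of $\varepsilon$. For $z'$ near $z$ we have
$$\max\{f,\pi\}(z')\le f^z(z')+\tfrac12\|z'-z\|^2,$$
with equality at $z'=z$. Indeed, if $f(z)\le\pi(z)$, this follows from $\pi(z')=[z',z]-\pi(z)+\pi(z'-z)$. If $f(z)>\pi(z)$, then $f>\pi$ near $z$. The same holds for $g$ at $y$. Therefore the convex function
$$f^z(z')+g^y(y')+K(z',y')+\varepsilon\|z'-z\|+\varepsilon\|y'-y\|+\tfrac12\|z'-z\|^2+\tfrac12\|y'-y\|^2$$
has a local minimum at $(z,y)$. By the sum rule, there exist $u\in\partial f^z(z)$, $u'\in\partial g^y(y)$ and $(v,v')\in\partial K(z,y)$ with $\|u+v\|\le\varepsilon$ and $\|u'+v'\|\le\varepsilon$.

Lemmas 2.6 and 2.5(a) give $\pi(u-z)\le-(f-\pi)^+(z)$ and $\pi(u'-y)\le-(g-\pi)^+(y)$. Since $z,y,v,v'$ are bounded independently of $\varepsilon$, we deduce
$$\pi(z+v)+\pi(y+v')\le-(f-\pi)^+(z)-(g-\pi)^+(y)+O(\varepsilon). \tag{3}$$

On the other hand, $v=s+t$ and $v'=\varrho_1(s-t)$, where $s$ is a subgradient of $\frac\lambda4\|\cdot\|^2$ at $z+\bar y$ and $t$ is a subgradient of $\frac1{4\lambda}\|\cdot\|^2$ at $z-\bar y$. Hence
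$$[z,v]+[y,v']=[z+\bar y,s]+[z-\bar y,t]=2K(z,y)$$
and
$$\pi(v)+\pi(v')=2[s,t]\ge-\tfrac12\|z+\bar y\|\,\|z-\bar y\|\ge-K(z,y).$$
It follows that $\pi(z+v)+\pi(y+v')\ge\rho(z,y)$. Together with (2) and (3), this yields $\Phi(z,y)\le O(\varepsilon)$, proving the claim.

Finally, (2) and Lemma 3.1 show that, for every $(z,y)$,
$$d\big(0,P(f)+\varrho_2P(g)\big)\le2\sqrt{(M+\Phi(z,y))/\lambda}+2\sqrt{2\Phi(z,y)} .$$
So this distance is at most $2\sqrt{M/\lambda}$, and $\lambda>0$ was arbitrary. $\square$

**Corollary 3.3.** *A proper lower semicontinuous convex function $f$ on $Z$ is admissible if and only if $P(f)+\mathcal G(-J)$ is dense in $Z$.*

*Proof.* The function $g=\frac12\|\cdot\|^2$ is admissible and finite-valued, and $P(g)=\mathcal G(J)$. So necessity follows from Theorem 3.2. Conversely, by Lemma 2.7(a),
$$f^*(u)\ge\sup_{z\in P(f)}\{[z,u]-\pi(z)\}=\pi(u)-\inf_{z\in P(f)}\pi(u-z)\ge\pi(u).\qquad\square$$

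**Remark 3.4.** For a monotone operator $A$, the corollary gives a concrete meaning to the admissibility of $\varphi_A$. It says that each inclusion $w\in\mathcal G(A)+\mathcal G(-J)$ can be satisfied, up to any prescribed error, after adding one point to $\mathcal G(A)$ without losing monotonicity. An extension of type (D) has to do this for all $w$ simultaneously.

## 4. The case of a separable dual

**Theorem 4.1.** *Let $X$ be a Banach space with separable dual and let $f$ be a proper lower semicontinuous convex function on $Z$. The following statements are equivalent:*

(a) *$f$ is admissible;*

(b) *$P(f)$ contains the graph of a maximal monotone operator of type (D);*

(c) *there exist a maximal monotone operator $S$ of type (D) and $h\in\mathcal H_S$ such that $f\le h$ and $\operatorname{dom}h$ is dense in $\operatorname{dom}f$.*

*The implications* (c) $\Rightarrow$ (b) $\Rightarrow$ (a) *hold in every Banach space.*

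*Proof.* (c) $\Rightarrow$ (b) We have $\mathcal G(S)=P(h)\subseteq P(f)$.

(b) $\Rightarrow$ (a) If $\mathcal G(S)\subseteq P(f)$, then $f\le\sigma_S$. So $f^*\ge\sigma_S^*\ge\pi$ by Theorem 2.1.

(a) $\Rightarrow$ (c) The space $Z$ is separable. Let $(w_n)$ be a sequence in $Z$ all of whose tails are dense, and let $(d_n)$ be a dense sequence in $\operatorname{dom}f$. We define an increasing sequence of admissible functions $f_n$, all with domain $\operatorname{dom}f$, starting from $f_0=f$.

Given $f_{n-1}$, the function $g_n=(f_{n-1})^{d_n}$ is admissible by Lemma 2.6. By Corollary 3.3 there is $a_n\in P(g_n)$ such that
$$d\big(w_n,\ a_n+\mathcal G(-J)\big)<1/n. \tag{4}$$
The function
$$f_n=(g_n)^{a_n}=\max\{g_n,\ [\,\cdot\,,a_n]-\pi(a_n)\}$$
is again admissible.

If $m>n$, then $a_m\in P(g_m)\subseteq P(f_n)$. This gives $\pi(a_m-a_n)\ge0$. It also gives $[a_m,d_n]-\pi(a_m)\le M_n$, where $M_n=\max\{f_{n-1}(d_n),\pi(d_n)\}$. The set $Q=\operatorname{cl}\{a_n:n\ge1\}$ is therefore monotone and contained in $P(f)$, and $Q+\mathcal G(-J)$ is dense by (4). By Lemma 2.7(b), $Q$ is the graph of a maximal monotone operator $S$ of type (D). Moreover,
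$$\varphi_S(d_n)=\sup_m\{[a_m,d_n]-\pi(a_m)\}<+\infty\qquad\text{for all }n.$$
Thus $h=\max\{f,\varphi_S\}$ belongs to $\mathcal H_S$, majorizes $f$, and is finite at every $d_n$. $\square$

**Corollary 4.2.** *Let $X$ be a Banach space with separable dual and let $A:X\rightrightarrows X^*$ be monotone. The following statements are equivalent:*

(a) *$A$ has a maximal monotone extension of type (D);*

(b) *$\varphi_A^*\ge\pi$ on $X^{**}\times X^*$;*

(c) *$P(\varphi_A)+\mathcal G(-J)$ is dense in $X\times X^*$.*

*The implications* (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c) *hold in every Banach space.*

*Proof.* A maximal monotone operator $S$ extends $A$ if and only if $\mathcal G(S)\subseteq P(\varphi_A)$. Apply Theorem 4.1 and Corollary 3.3 to $\varphi_A$. $\square$

**Remark 4.3.** Let $\widetilde S$ be Gossez's extension of $S$, whose graph consists of the points of $Z^*$ monotonically related to $\mathcal G(S)$. For $S$ of type (D), one has $\sigma_S^*=\varphi_{\widetilde S}$ on $Z^*$ [9, Theorem 1.1]. Theorem 4.1 can therefore be read in the bidual. If $X^*$ is separable, every proper weak\* lower semicontinuous convex function on $X^{**}\times X^*$ that majorizes $\pi$ also majorizes $\varphi_{\widetilde S}$ for some $S$ of type (D). For reflexive spaces, this is the theorem of [13] recalled in the Introduction.

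## 5. The case of a nonseparable dual

We will construct an operator whose graph has weak\* cluster points $u_n$ in the bidual. An extension of type (D) must approximate each $u_n$ by a point of $Z$. Whatever points it uses, Baire's theorem extracts from them a sequence with the triangular behaviour familiar from Gossez's example [7], and this rules out type (D).

The first lemma provides the approximating points. It is a relative of the extended Brønsted–Rockafellar property of [14, Proposition 3.9].

**Lemma 5.1.** *Let $X$ be a Banach space and $S$ be maximal monotone of type (D). Let $E\subseteq X$ be a nonempty bounded convex set, and let $u=(x^{**},x^*)$ with $x^{**}$ in the weak\* closure of $E$. Suppose that $\eta\ge0$ and $\pi(u-s)\ge-\eta$ for all $s\in\mathcal G(S)$. Then, for every $\theta>\sqrt\eta$, there exists $(y,y^*)\in\mathcal G(S)$ with*
$$d(y,E)<\theta,\qquad\|y^*-x^*\|<\theta .$$

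*Proof.* Let $\psi=\frac12d(\cdot,E)^2$. Both $\psi$ and $\psi^*=\frac12\|\cdot\|^2+\delta_E^*$ are finite-valued, so Theorem 2.2 applies to $S+\partial\psi$. Given $\varepsilon>0$, we find $(y,y^*)\in\mathcal G(S)$ and $z^*\in\partial\psi(y)$ with $\|y^*+z^*-x^*\|\le\varepsilon$.

Put $d=d(y,E)$. The Fenchel–Young equality gives
$$\tfrac12d^2+\tfrac12\|z^*\|^2=\inf_{e\in E}\langle y-e,z^*\rangle\le d\,\|z^*\| .$$
Hence $\|z^*\|=d$ and $\langle y-x^{**},z^*\rangle\ge d^2$. Consequently,
$$-\eta\le\langle y-x^{**},y^*-x^*\rangle\le-d^2+\varepsilon(d+\operatorname{diam}E).$$
For $\varepsilon$ small enough this forces $d+\varepsilon<\theta$. Since $\|y^*-x^*\|\le d+\varepsilon$, the proof is complete. $\square$

From here through Lemma 5.4, $X$ is separable and $X^*$ is not. Let $\mathcal W$ be the set of finite words ending in $0$.

**Lemma 5.2.** *There exist a bounded linear operator $U:X\to C(\Delta)$ and vectors $x_t\in X$ such that $\|x_t\|\le2$ and $Ux_t=\chi_t$ for all $t\in\mathcal W$.*

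*Proof.* Take $U_0$ and $x_t$ from Theorem 2.3, with $\varepsilon=1/4$. For $t=s0\in\mathcal W$ and $\phi\in C(\Delta)$, put
$$c_t(\phi)=\phi(s0111\ldots)-\phi(s111\ldots).$$
Then $\|c_t\|\le2$ and $c_t(\chi_t)=1$, while $c_t(\chi_{t'})=0$ for $t'\in\mathcal W\setminus\{t\}$. The operator
$$W\phi=\phi+\sum_{t\in\mathcal W}c_t(\phi)\,(U_0x_t-\chi_t)$$
satisfies $\|W-I\|\le1/2$ and $W\chi_t=U_0x_t$ for $t\in\mathcal W$. Set $U=W^{-1}U_0$. $\square$

We now define the operator. Write $e_\beta$ for the Dirac measure at $\beta\in\Delta$. The main part of the construction takes place in $\Delta_0$, and an auxiliary part in $\Delta_1$.

Let $(\beta_n)_{n\ge1}$ enumerate, without repetition, the points of $\Delta_0$ with finitely many digits equal to $1$. Let $\beta_n'$ be obtained from $\beta_n$ by replacing every digit after the $n$-th by $1$. Put
$$\mu_n=\tfrac12(e_{\beta_n}+e_{\beta'_n}).$$
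For each $n$, choose initial segments $t(n,k)\in\mathcal W$ of $\beta_n$, $k\ge1$, of strictly increasing length, and write $V_{n,k}=\Delta_{t(n,k)}$. We take $t(n,1)$ so long that $V_{n,1}$ contains no $\beta_m$ with $m<n$ and no $\beta_m'$ with $m\le n$. The clopen sets $V_{n,k}\subseteq\Delta_0$ decrease to $\{\beta_n\}$ as $k\to\infty$, and
$$\mu_m(V_{n,k})=0\quad(m<n),\qquad\mu_n(V_{n,k})=\tfrac12. \tag{5}$$
Put $\xi_{n,k}=2x_{t(n,k)}-x_0$. Then $\|\xi_{n,k}\|\le6$, and $U\xi_{n,k}$ equals $1$ on $V_{n,k}$, $-1$ on $\Delta_0\setminus V_{n,k}$, and $0$ on $\Delta_1$.

Next, let $0^k$ denote a block of $k$ zeros. For $j,k\ge1$ put
$$\nu_k=e_{10^k1000\ldots}-e_{1000\ldots},\qquad\zeta_j=x_{10}-x_{10^{j+1}} .$$
The measures $\nu_k$ are carried by $\Delta_1$ and tend weak\* to $0$. Moreover, $\|\zeta_j\|\le4$, $U\zeta_j$ vanishes on $\Delta_0$, and
$$\langle\zeta_j,U^*\nu_k\rangle=1\quad(k\le j),\qquad\langle\zeta_j,U^*\nu_k\rangle=0\quad(k>j). \tag{6}$$

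Let $A$ be the operator whose graph consists of the points
$$a_{n,k}=\big(\xi_{n,k},\ U^*(\mu_n+4^n\nu_k)\big),\qquad n,k\ge1 .$$
By (5), $\pi(a_{n,k})=0$. Let $H$ be the weak\* closed convex hull of $\mathcal G(A)$ in $Z^*$.

**Lemma 5.3.** *We have $\pi\le0$ on $H$. Consequently, $A$ is monotone and $\varphi_A$ is admissible.*

*Proof.* Let $(x^{**},x^*)$ be the weak\* limit of a net, possibly unbounded, of convex combinations
$$(x_\alpha,x_\alpha^*)=\sum_{n,k}\lambda^\alpha_{n,k}a_{n,k}.$$
Put $\Lambda^\alpha_n=\sum_k\lambda_{n,k}^\alpha$ and $\mu^\alpha=\sum_n\Lambda_n^\alpha\mu_n$. Passing to a subnet, we may assume that $\Lambda_n^\alpha\to\Lambda_n$ for every $n$, and that $\mu^\alpha$ tends weak\* to a probability measure $\mu$ on $\Delta_0$.

The functionals $x_\alpha^*-U^*\mu^\alpha$ vanish at every $\xi_{n,k}$, hence so does $x^*-U^*\mu$. Therefore
$$\langle x^{**},x^*\rangle=\lim_\alpha\langle x_\alpha,U^*\mu\rangle=2\lim_\alpha\sum_{n,k}\lambda^\alpha_{n,k}\,\mu(V_{n,k})-1. \tag{7}$$
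Fix $N$ and split the last sum according to whether $n\le N$ or $n>N$.

For the first part, put $\tau_n=\Lambda_1+\dots+\Lambda_n$ and $\tau_0=0$. By (5),
$$\mu^\alpha(V_{n,1})\le1-\sum_{m<n}\Lambda_m^\alpha-\tfrac12\Lambda_n^\alpha .$$
As $V_{n,1}$ is clopen, we get $\mu(V_{n,k})\le\mu(V_{n,1})\le1-\tau_{n-1}-\frac12\Lambda_n$. Thus
$$\limsup_\alpha\sum_{n\le N}\sum_k\lambda^\alpha_{n,k}\,\mu(V_{n,k})\le\sum_{n\le N}\Lambda_n\big(1-\tau_{n-1}-\tfrac12\Lambda_n\big)=\tau_N-\tfrac12\tau_N^2\le\tfrac12. \tag{8}$$

For the second part, choose $j(n)\ge1$ such that $\mu(V_{n,k})\le\mu(\{\beta_n\})+2^{-n}$ for all $k>j(n)$. Put $\zeta=\sum_n2^{-n}\zeta_{j(n)}\in X$. By (6),
$$\langle\zeta,x_\alpha^*\rangle\ge\sum_n2^n\sum_{k\le j(n)}\lambda_{n,k}^\alpha .$$
Treating the terms with $k\le j(n)$ and those with $k>j(n)$ separately, we obtain
$$\limsup_\alpha\sum_{n>N}\sum_k\lambda^\alpha_{n,k}\,\mu(V_{n,k})\le2^{-N}\langle\zeta,x^*\rangle+\sup_{n>N}\big(\mu(\{\beta_n\})+2^{-n}\big). \tag{9}$$
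The right-hand side tends to $0$ as $N\to\infty$, because the points $\beta_n$ are distinct. Now (7), (8) and (9) give $\langle x^{**},x^*\rangle\le0$.

Since $\pi$ vanishes on $\mathcal G(A)$, for $a,b\in\mathcal G(A)$ we have $\pi(a-b)=-4\pi(\frac{a+b}2)\ge0$. For the same reason, $\varphi_A=\sup_{n,k}[\,\cdot\,,a_{n,k}]$. Hence $\varphi_A^*=\delta_H\ge\pi$. $\square$

For each $n$, let $x_n^{**}$ be a weak\* cluster point of $(\xi_{n,k})_k$, and put
$$u_n=(x_n^{**},U^*\mu_n).$$
This is a weak\* cluster point of $(a_{n,k})_k$, so $u_n\in H$. The sequence $(u_n)$ is bounded, and $\pi(u_n)=0$.

**Lemma 5.4.** *There exists $\eta>0$ such that no maximal monotone operator $S$ of type (D) satisfies*
$$\pi(u_n-s)\ge-\eta\qquad\text{for all }n\ge1\text{ and }s\in\mathcal G(S). \tag{10}$$

*Proof.* Put $L=\|U\|+7$, $\theta=1/(3L)$ and $\eta=\theta^2/2$. Suppose that $S$ is of type (D) and satisfies (10).

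Every $x$ in $E_n=\operatorname{conv}\{\xi_{n,k}:k\ge1\}$ satisfies $\|x\|\le6$, $(Ux)(\beta_n)=1$ and $\langle x,U^*\mu_n\rangle=0$. Lemma 5.1, applied to $E_n$ and $u_n$, therefore gives $s_n=(y_n,y_n^*)\in\mathcal G(S)$ with
$$\|y_n\|\le7,\qquad\|y_n^*-U^*\mu_n\|<\theta,\qquad(Uy_n)(\beta_n)>1-\|U\|\theta,\qquad\pi(s_n)\le L\theta .$$

Let $O_n$ be the set of those $\beta$ that share their first $n$ digits with $\beta_n$ and satisfy $(Uy_n)(\beta)>1-\|U\|\theta$. It is an open neighbourhood of $\beta_n$ in $\Delta_0$. Every tail of $(\beta_n)$ is dense in $\Delta_0$, so each of the open sets $\bigcup_{n\ge N}O_n$ is dense in $\Delta_0$. By Baire's theorem, some point $\beta$ belongs to $O_n$ for all $n$ in an infinite set $I$.

Along $I$, both $\beta_n$ and $\beta_n'$ tend to $\beta$, and hence $\mu_n\to e_\beta$ weak\*. Let $u=(y^{**},y^*)$ be a weak\* cluster point of the bounded sequence $(s_n)_{n\in I}$. Then
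$$\|y^{**}\|\le7,\qquad\|y^*-U^*e_\beta\|\le\theta,\qquad\langle y^{**},U^*e_\beta\rangle\ge1-\|U\|\theta,$$
so that $\pi(u)\ge1-L\theta$.

For any $s\in\mathcal G(S)$, monotonicity gives $[s_n,s]-\pi(s)\le\pi(s_n)\le L\theta$. Thus $[u,s]-\pi(s)\le L\theta$, and
$$\pi(u-s)\ge1-2L\theta=\tfrac13 .$$
This contradicts Theorem 2.1. $\square$

**Theorem 5.5.** *If a Banach space $X$ is not an Asplund space, there is a monotone operator $A:X\rightrightarrows X^*$ such that $\varphi_A^*\ge\pi$ on $X^{**}\times X^*$, while no maximal monotone extension of $A$ is of type (D).*

*Proof.* Suppose first that $X$ is separable, and take the operator $A$ constructed above. By Lemma 5.3, it is monotone and $\varphi_A^*\ge\pi$. Let $S$ be a monotone extension of $A$ and let $s\in\mathcal G(S)$. Then $[s,a_{n,k}]\le\pi(s)$ for all $n,k$. Hence $[s,u_n]\le\pi(s)$, that is, $\pi(u_n-s)\ge0$. By Lemma 5.4, $S$ cannot be maximal monotone of type (D).

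In general, let $Y\subseteq X$ be a separable closed subspace with nonseparable dual, and construct $A$ and $H$ on $Y$. Define $A'$ on $X$ by
$$\mathcal G(A')=\{(y,x^*)\in Y\times X^*:(y,x^*|_Y)\in\mathcal G(A)\},$$
and identify $Y^{**}$ with $Y^{\perp\perp}$. The operator $A'$ is monotone and $\pi$ vanishes on its graph. This graph lies in the weak\* closed convex set $\{(y^{**},x^*):(y^{**},x^*|_Y)\in H\}$, on which $\pi\le0$. So $\varphi_{A'}^*\ge\pi$.

Suppose that $S'$ is a maximal monotone extension of $A'$ of type (D). Since $\mathcal G(A')$ is invariant under translation by $\{0\}\times Y^\perp$, the domain of $S'$ lies in $Y$. Restricting the values of $S'$ to $Y$ gives a monotone extension $S$ of $A$. Every element of $Y^*$ extends to $X$, so $S$ inherits from $S'$ both maximality and condition (b) of Theorem 2.1. This contradicts the separable case. $\square$

**Corollary 5.6.** *For a separable Banach space $X$, the following statements are equivalent:*

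(a) *$X^*$ is separable;*

(b) *every admissible function on $X\times X^*$ is majorized by a convex representation of a maximal monotone operator of type (D);*

(c) *every monotone operator $A:X\rightrightarrows X^*$ with $\varphi_A^*\ge\pi$ has a maximal monotone extension of type (D).*

*Proof.* Theorem 4.1 gives (a) $\Rightarrow$ (b). Taking $f=\varphi_A$ gives (b) $\Rightarrow$ (c), as in Corollary 4.2. Theorem 5.5 gives (c) $\Rightarrow$ (a). $\square$

## 6. The closure of the sum of the graphs

The sufficient conditions in [14] are stated in terms of the domains of convex representations, and the conclusions concern the set $\mathcal G(S)+\mathcal G(-T)$. We can now say which sets of either kind occur, up to closure.

**Proposition 6.1.** *Let $X$ be a Banach space with separable dual and let $C\subseteq Z$ be nonempty, closed and convex. The following statements are equivalent:*

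(a) *$C=\operatorname{cl}\operatorname{dom}h$ for a convex representation $h$ of some maximal monotone operator of type (D);*

(b) *$C$ contains the graph of a maximal monotone operator of type (D);*

(c) *$\pi\le0$ on $B_C$.*

*The implications* (a) $\Rightarrow$ (b) $\Rightarrow$ (c) *hold in every Banach space.*

*Proof.* (a) $\Rightarrow$ (b) is clear.

(b) $\Rightarrow$ (c) If $\mathcal G(S)\subseteq C$, then $\operatorname{dom}\sigma_S\subseteq C$. Apply Lemma 2.5(b) to $\sigma_S$.

(c) $\Rightarrow$ (a) Fix $a\in C$ and put $f=\delta_C+[\,\cdot\,,a]-\pi(a)$. If $f^*(u)$ is finite, then $u-a\in B_C$, and
$$f^*(u)=\delta_C^*(u-a)+\pi(a)\ge[a,u-a]+\pi(a)=\pi(u)-\pi(u-a)\ge\pi(u).$$
So $f$ is admissible, and Theorem 4.1(c) applies. $\square$

**Theorem 6.2.** *Let $X$ be a Banach space with separable dual and let $C\subseteq Z$. The following statements are equivalent:*

(a) *$C=\operatorname{cl}(\mathcal G(S)+\mathcal G(-T))$ for some maximal monotone operators $S$ and $T$ of type (D);*

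(b) *$C$ is nonempty, closed and convex, and $\pi=0$ on $B_C$.*

*The implication* (a) $\Rightarrow$ (b) *holds in every Banach space.*

*Proof.* By Theorems 2.1 and 3.2, for $S,T$ of type (D), $h\in\mathcal H_S$ and $k\in\mathcal H_T$,
$$\operatorname{cl}\big(\mathcal G(S)+\mathcal G(-T)\big)=\operatorname{cl}\big(\operatorname{dom}h+\varrho_2\operatorname{dom}k\big). \tag{11}$$

(a) $\Rightarrow$ (b) By (11), $C$ is convex and $B_C=B_{\operatorname{dom}h}\cap\varrho_1B_{\operatorname{dom}k}$. By Lemma 2.5(b), $\pi\le0$ on the first of these cones and $\pi\ge0$ on the second.

(b) $\Rightarrow$ (a) Both $\frac12C$ and $\varrho_2(\frac12C)$ satisfy condition (c) of Proposition 6.1. They are therefore the closures of $\operatorname{dom}h$ and $\operatorname{dom}k$, for convex representations $h$ and $k$ of two operators $S$ and $T$ of type (D). The right-hand side of (11) is then $\operatorname{cl}(\frac12C+\frac12C)=C$. $\square$

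Among separable spaces, the hypothesis on the dual is necessary for both results.

**Proposition 6.3.** *Let $X$ be a separable Banach space with nonseparable dual.*

(a) *There is a closed convex cone $C\subseteq Z$, with $\pi\le0$ on $B_C$, that contains the graph of no maximal monotone operator of type (D).*

(b) *There is a closed subspace $C\subseteq Z$, with $\pi=0$ on $B_C$, that is not the closure of $\mathcal G(S)+\mathcal G(-T)$ for any maximal monotone operators $S$ and $T$.*

*Proof.* We use the notation of Section 5.

(a) Let $C=\{z\in Z:[z,u_n]\le0\text{ for all }n\}$, and let $H_0\subseteq H$ be the weak\* closed convex hull of the points $u_n$. The set $H_0$ is weak\* compact. It does not contain $0$, because $[(x_0,0),u_n]=1$ for all $n$. Hence $\mathbb R_+H_0$ is weak\* closed, and it equals $B_C$ by the bipolar theorem. By Lemma 5.3, $\pi\le0$ on $B_C$.

Suppose that $\mathcal G(S)\subseteq C$ with $S$ of type (D), and fix $s_0\in\mathcal G(S)$. For $\lambda>0$, the set $\lambda(\mathcal G(S)-s_0)$ is the graph of a maximal monotone operator of type (D), and it contains $0$. Each of its points $s$ therefore satisfies $\pi(s)\ge0$, and
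$$\pi(u_n-s)=\pi(s)-[s,u_n]\ge\lambda[s_0,u_n]\ge-\lambda\|s_0\|\sup_m\|u_m\| .$$
For small $\lambda$ this contradicts Lemma 5.4.

(b) Let $\Delta'$ be the set of points of $\Delta$ with infinitely many zero digits. It has the cardinality $\mathfrak c$ of the continuum. For $\beta\in\Delta'$, take a weak\* cluster point of the vectors $x_t$, as $t$ runs through the initial segments of $\beta$ that lie in $\mathcal W$. This element of $X^{**}$ takes the value $1$ at $U^*e_\beta$, and $0$ at $U^*e_\gamma$ for $\gamma\ne\beta$.

Hence the closed spans $N_I$ of the sets $\{U^*e_\beta:\beta\in I\}$, for $I\subseteq\Delta'$, are pairwise distinct. We obtain $2^{\mathfrak c}$ closed subspaces $X\times N_I$, and $\pi$ vanishes on their barrier cones $N_I^\perp\times\{0\}$.

On the other hand, each set $Z_n=\{(x,x^*)\in Z:\|x^*\|\le n\}$ is separable and metrizable in the norm $\times$ weak\* topology, and $\pi$ is continuous on it. A maximal monotone graph meets each $Z_n$ in a closed set. So there are at most $\mathfrak c$ maximal monotone operators, and at most $\mathfrak c$ sets $\operatorname{cl}(\mathcal G(S)+\mathcal G(-T))$. $\square$

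Our last example shows that, in Theorem 6.2, separability of $X^*$ cannot be replaced by the Asplund property.

**Example 6.4.** Let $\Gamma$ be uncountable, $X=c_0(\Gamma)$ and $N=\{x^*\in\ell_1(\Gamma):\sum_\gamma x^*_\gamma=0\}$. The barrier cone of the hyperplane $C=X\times N$ is spanned by $c=(\mathbf 1,0)$, and $\pi(c)=0$.

Suppose that $C=\operatorname{cl}(\mathcal G(S)+\mathcal G(-T))$ with $S,T$ of type (D). After adding the same constant to $S$ and $T$, we may assume that both ranges lie in $N$. Let $u=(x^{**},x^*)$ be a weak\* limit of a bounded net in $\mathcal G(S)$. Then $\sigma_S^*(u)<+\infty$, because $\sigma_S^*$ is weak\* lower semicontinuous and equals $\pi$ on $\mathcal G(S)$. For all real $\lambda$,
$$\pi(u)+\lambda\sum_\gamma x_\gamma^*=\pi(u+\lambda c)\le\sigma_S^*(u+\lambda c)=\sigma_S^*(u).$$
Thus $x^*\in N$. The same argument applies to $T$, so both ranges are covered by countably many weak\* compact sets $D_n\subseteq N$.

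Elements of $\ell_1(\Gamma)$ have countable support. By repeatedly adjoining supports, we can find a nonempty countable set $\Gamma_0\subseteq\Gamma$ with the following property. For each $n$ and each finite $F\subseteq\Gamma_0$, the restrictions to $F$ of the elements of $D_n$ supported in $\Gamma_0$ are dense among the restrictions to $F$ of all elements of $D_n$.

By compactness, $x^*\in D_n$ then implies $\mathbf 1_{\Gamma_0}x^*\in D_n\subseteq N$. So the functional $x^*\mapsto\sum_{\gamma\in\Gamma_0}x_\gamma^*$ vanishes on both ranges, and hence on $N$. This is false, since $\Gamma_0\ne\Gamma$.
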